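\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true, linkcolor=magenta, citecolor=magenta, urlcolor=magenta]{hyperref}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\St}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}

\title{A rounded maximum likelihood estimate typically hides\\ a predictable number of tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that a maximum likelihood estimate is released to precision $\eps$, together with the sample size. We determine, up to constant factors, how many tables of counts are compatible with the release. The formula holds for every closed semialgebraic model that meets the open probability simplex, at smooth, singular and boundary points, for all but an arbitrarily small proportion of the tables of size at most $N$ when $N$ is large. Under a nonsplitting condition we obtain a sharp threshold $\eps=N^{-\mu}$, below which the release determines the likelihood function of almost every table. The threshold applies to curves on which no nontrivial monomial is constant, and to all mixtures of log-linear models whose design matrix has distinct columns.
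\end{abstract}

\section{Introduction}

Let $u\in\Z^n_{\ge0}$ be a confidential table of counts, and suppose that its maximum likelihood estimate $p$ on a model $\M$ is made public. The distributions consistent with this release form the logarithmic Voronoi cell at $p$. Alexandr and Heaton \cite{AH} defined these cells and proved that they are convex. Alexandr \cite{Alexandr} recently showed that their boundaries can be transcendental. She also put forward statistical disclosure limitation \cite{SS} as a reason to study them, at singular and boundary points as well as at smooth ones.

The cell alone does not measure what is disclosed. Tables are integer vectors, and estimates are printed with finitely many digits. An observer must therefore choose among the lattice points in a thin neighborhood of a cell. For a log-linear model, the cells are parallel to one rational subspace, and these lattice points are the tables with approximately given margins. For a general model, the span of the cell turns as $p$ moves and is usually irrational. A large cell may then protect nothing. In this paper, we count the lattice points for arbitrary algebraic models and find how many digits give the table away.

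Disclosure from margins, and hence from log-linear fits, is surveyed in \cite{DFRSZ}. Disclosure from conditional frequencies has been studied through exact cell bounds \cite{WS}, also after rounding \cite{SW}. Data can be reconstructed from many noisy linear queries \cite{DN}, and a single record can be reconstructed from a fitted model when all other records are known \cite{BCH}. Integer vectors can be recovered from very few precise random linear measurements \cite{GZ}. In our problem the measurements are the likelihood equations, whose coefficients depend on the unknown table itself. We know of no earlier count or precision threshold for general algebraic models.

\subsection*{Main results}

Let $A(u,\eps)$ be the number of tables with the same sample size as $u$ whose estimate lies within $\eps$ of the estimate of $u$. Divide the model into smooth strata, and consider the stratum that contains the estimate of $u$. For a rational subspace $W\subseteq\R^n$, let $\rho(W)$ be the largest number of monomials $p^w$, with $w\in W\cap\Z^n$, that are algebraically independent on this stratum. We prove in Theorem~\ref{thm:count} that
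\begin{equation}\label{eq:intro}
A(u,\eps)\ \asymp\ \max_{W}\ N^{\dim W}\eps^{\rho(W)}\qquad\text{for all }0<\eps\le1,
\end{equation}
where $W$ ranges over the rational subspaces of vectors with coordinate sum zero. This holds for large $N$ and for all but an arbitrarily small proportion of the tables of size at most $N$. The constants depend only on the model and on that proportion. No smoothness, genericity or arithmetic assumption on the model is needed.

The maximum in \eqref{eq:intro} is attained on a canonical flag of subspaces, so the table is disclosed in stages as digits are added. The last stage ends at a precision $N^{-\mu}$, where $\mu$ is a rational number. In Theorem~\ref{thm:threshold} we show that this threshold is sharp on every positive-dimensional stratum that is not \emph{split}, in a sense defined in Section~\ref{sec:threshold}. If $\eps N^\mu\to0$, the release determines the likelihood function of almost every table on the stratum, up to an additive constant in its logarithm. If $\eps N^\mu\to\infty$, it almost never does.

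For a curve on which no nontrivial monomial is constant, the threshold is $N^{-(n-1)}$, and below it the whole table is typically disclosed. This applies to the smooth arcs of the cuspidal curve in \cite{Alexandr}. The union of two lines in that paper shows that the nonsplitting condition cannot simply be dropped. The threshold theorem also covers all mixtures of log-linear models whose design matrix has distinct columns. For $k\times l$ tables and $r$ latent classes, with $2\le r<\min(k,l)$, the exponent on the strata of top dimension is
$$
\mu=\frac{(k-1)(l-1)}{(r-1)(k+l-r-1)}.
$$
Figure~\ref{fig:count} shows one case.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=3.2cm,y=0.2cm]
\draw[->,gray] (0,0)--(2.4,0) node[right,black] {$t$};
\draw[->,gray] (0,0)--(0,17) node[above,black] {$\log_N A(u,N^{-t})$};
\draw[thick,teal] (0,15)--(1,4)--(1.8,0)--(2.3,0);
\draw[dashed,gray] (1,0)--(1,4)--(0,4);
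\node[left] at (0,15) {$15$};
\node[left] at (0,4) {$4$};
\node[below] at (1,0) {$1$};
\node[below] at (1.8,0) {$9/5$};
\end{tikzpicture}
\caption{\small The exponent in \eqref{eq:intro} for $4\times4$ tables and two latent classes, on a stratum of top dimension. The margins are disclosed at precision $N^{-1}$, and the remaining nine degrees of freedom at $N^{-9/5}$.}
\label{fig:count}
\end{figure}

The proofs use the nondivergence theorem of Kleinbock and Margulis \cite{KM}. Our flag is a Harder--Narasimhan filtration. Submodularity arguments of this type govern approximation on manifolds of matrices in \cite{ABRS}. The rationality of the flag is a phenomenon of Ax--Schanuel type \cite{Ax}, which is used in a related way in \cite{Habegger}; we give a direct proof by residues. These methods describe almost every \emph{real} point of the model, whereas the estimates of tables form a countable set. We pass to that set by an exact double count, in the spirit of the generic and special parts of Beresnevich and Yang \cite{BY}. The sharp threshold requires a further argument, with exponential sums, at a scale finer than the threshold itself.

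\section{Preliminaries}

Let $\Delta_{n-1}$ be the probability simplex in $\R^n$. A \emph{model} is a closed semialgebraic set $\M\subseteq\Delta_{n-1}$ that contains a point with positive coordinates. For $x\in\R^n$, write $x_+=\sum_jx_j$ and $\ell_x(p)=\sum_jx_j\log p_j$. For nonzero $x\ge0$, let $\hat p(x)$ be a maximizer of $\ell_x$ on $\M$, chosen arbitrarily if there are several. A \emph{table} is a nonzero vector $u\in\Z^n_{\ge0}$, and its \emph{size} is $u_+$. There are about $N^n/n!$ tables of size at most $N$. With $|\cdot|$ the Euclidean norm, set
$$
A(u,\eps)=\#\{\text{tables }v:\ v_+=u_+,\ |\hat p(v)-\hat p(u)|\le\eps\}.
$$
Differences of tables of equal size lie in $H=\{w\in\R^n:w_+=0\}$.

We fix a Verdier stratification of the positive part of $\M$ \cite{Verdier,Loi}. This is a partition into finitely many connected semialgebraic real-analytic manifolds, the \emph{strata}, with the following property. Each point of a stratum $\St$ has a neighborhood and a constant $C$ such that, for $p\in\St$ and $q\in\M$ in that neighborhood, every unit tangent vector of $\St$ at $p$ lies within $C|p-q|$ of the tangent space at $q$ to the stratum of $q$.

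Let $\St$ be a stratum of dimension $d$. For $p\in\St$, let $T_p\subseteq\R^n$ be the tangent space of $\log\St$ at $\log p$. Its orthogonal complement $N_p$ is the \emph{log-normal space}. Let $\omega_p(w)$ be the differential at $p$ of $\ell_w|_{\St}$. The linear map $\omega_p$ has kernel $N_p$, and $p\in N_p$. For a real subspace $W\subseteq\R^n$, define
$$
\rho(W)=\max_{p\in\St}\dim\omega_p(W)=d-\min_{p\in\St}\dim(T_p\cap W^\perp).
$$
The maximum is attained outside a proper analytic subset. For rational $W$, this agrees with the definition in the introduction by the Jacobian criterion. Since $N_p\not\subseteq H$, we have $\rho(H)=d$.

\begin{lemma}\label{lem:rational}
Let $V\subseteq\R^n$ be a rational subspace and let $0<t<1$. Every real subspace $W\subseteq V$ that minimizes $\rho(W)-t\dim W$ is rational.
\end{lemma}

\begin{proof}
Let $X$ be the Zariski closure of $\St$ in $(\mathbb C^*)^n$. Let $U\subseteq\St$ be the dense open set of smooth points of $X$ at which $\omega_p|_W$ has rank $\rho(W)$, and put $K_p=W\cap N_p$. If $W'$ is the span of the spaces $K_p$ over a nonempty open subset of $U$, then $\rho(W)-\rho(W')=\dim W-\dim W'$. Since $t<1$, minimality forces $W'=W$.

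Let $\widetilde W\subseteq V$ be the smallest rational subspace containing $W$. For each rational subspace that does not contain $W$, the points $p$ for which it contains $K_p$ form a nowhere dense subset of $U$. There are only countably many rational subspaces. We may thus choose $p\in U$ and $v\in K_p$ such that $\omega_p$ has rank $\rho(\widetilde W)$ on $\widetilde W$, and $\widetilde W$ is the smallest rational subspace containing $v$.

Consider the constructible set $Y$ of smooth points of $X$ at which $\sum_jv_j\,dp_j/p_j$ vanishes on the tangent space of $X$. This form is zero on each irreducible algebraic curve in $Y$. Taking residues on the smooth completion of the curve, we see that every order vector $(\operatorname{ord}p_1,\ldots,\operatorname{ord}p_n)$ is orthogonal to $v$. Being integral, it is orthogonal to $\widetilde W$. For $a\in\widetilde W\cap\Z^n$, the monomial $p^a$ therefore has no zeros or poles and is constant on the curve. Hence it takes finitely many values on $Y$.

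The map $\St\to W^*$ that sends $q$ to the functional $w\mapsto\ell_w(q)$ has constant rank near $p$. The space $K_q$ is the conormal space of its image, so it is constant along the local fiber through $p$. This fiber thus lies in $Y$, and all the monomials above are constant on it. Its logarithmic tangent space is $T_p\cap W^\perp$, so $T_p\cap W^\perp\subseteq\widetilde W^\perp$. It follows that $\rho(\widetilde W)=\rho(W)$. Since $t>0$, minimality gives $W=\widetilde W$.
\end{proof}

Consider the lower convex hull of the points $(\dim W,\rho(W))$, for real subspaces $W\subseteq H$. Evaluating ranks at a common general point gives $\rho(W+W')+\rho(W\cap W')\le\rho(W)+\rho(W')$. Consequently, if $W$ and $W'$ minimize $\rho-t\dim$ and $\rho-t'\dim$ with $t\le t'$, then $W\cap W'$ also minimizes $\rho-t\dim$. Thus each vertex of the hull comes from a unique subspace, and these subspaces form a flag
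$$
0=W_0\subset W_1\subset\cdots\subset W_h=H.
$$
We write
$$
m_i=\dim W_i-\dim W_{i-1},\qquad d_i=\rho(W_i)-\rho(W_{i-1}),\qquad s_i=d_i/m_i.
$$
Then $0\le s_1<\cdots<s_h\le1$, and every $W_i$ is rational by Lemma~\ref{lem:rational}. The definition of the hull gives
\begin{equation}\label{eq:semistable}
\rho(W)-\rho(W_{i-1})\ge s_i(\dim W-\dim W_{i-1})\qquad\text{for }W_{i-1}\subseteq W\subseteq W_i.
\end{equation}
The vectors $w\in H$ for which $\ell_w$ is constant on $\St$ form the space $W_1$ if $d_1=0$, and the zero space otherwise. We let $\Gamma_i=W_i\cap\Z^n$ and $\Lambda_i=\Gamma_i/\Gamma_{i-1}$.

\begin{lemma}\label{lem:regular}
There is an open cone $\Omega\subseteq\R^n_{>0}$ of full measure with the following property. Near each point of $\Omega$, the maximizer $\hat p(x)$ is unique, lies in one stratum $\St$, depends analytically on $x$, and is a nondegenerate critical point of $\ell_x|_\St$. Moreover, $\omega_{\hat p(x)}$ has rank $\rho(W_i)$ on each $W_i$.
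\end{lemma}

\begin{proof}
For each stratum, the pairs $(p,x)$ with $x\in N_p$ form a semialgebraic analytic manifold of dimension $n$. The regular points of its projection to $\R^n$ are the nondegenerate critical points. By the theorems of Sard and Hardt \cite[Chapter~9]{BCR}, the projection is a finite analytic covering outside a semialgebraic subset of lower dimension in $\R^n$. Away from these subsets, the critical points on all strata are locally distinct analytic functions $p^{(j)}(x)$. The critical values have the distinct gradients $\log p^{(j)}(x)$, so ties occur only on analytic hypersurfaces. Off these hypersurfaces, $\hat p$ is locally one of the $p^{(j)}$.

In coordinates $\theta$ on $\St$, differentiating the equation $\omega_{\theta(x)}(x)=0$ gives
\begin{equation}\label{eq:dtheta}
d\theta=Q_x^{-1}\,\omega_{\theta(x)}(dx),
\end{equation}
where $-Q_x$ is the Hessian of $\ell_x|_\St$, so that $Q_x$ is positive definite. Thus $\hat p$ is a submersion onto its image in $\St$, and the data at which some rank drops form a closed null set.
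\end{proof}

Fix $x_0\in\Omega$. Near $\hat p(x_0)$, choose coordinates $\theta=(\theta_1,\ldots,\theta_h)\in\R^{d_1}\times\cdots\times\R^{d_h}$ on $\St$ such that the entries of $\theta_j$ are functions $\ell_w$ with $w\in W_j$. We work on a small coordinate box and regard $\omega_\theta$ as a map $\R^n\to\R^d$. By the constant rank theorem, $\omega_\theta|_{W_j}$ depends only on $\theta_{\le j}=(\theta_1,\ldots,\theta_j)$, and its image is $\R^{\rho(W_j)}\times\{0\}$. Principal submatrices of $Q_x^{-1}$ are invertible. Hence \eqref{eq:dtheta} shows that $x\mapsto\theta_{\le j}(x)$ is a submersion even along translates of $W_j$.

Throughout, $B$ is a sufficiently small ball centered at $x_0$, and $B^+$ is the concentric ball of twice the radius. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\M$ and $B$. Finitely many such balls cover all but an arbitrarily small part of $\{x\ge0:x_+\le1\}$, so it will suffice to study the tables in one dilated ball $NB$.

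Near $x_0$, the point $\theta(x)$ is the only critical point of $\ell_x$ in the box. It therefore does not change when we add a small vector of $N_{\hat p(x)}$ to $x$. Any $w$ is within $O(|\omega_\theta(w)|)$ of $\ker\omega_\theta$, so
\begin{equation}\label{eq:move}
|\theta(x+w)-\theta(x)|\lesssim|\omega_{\theta(x)}(w)|/N\qquad\text{for }x,\ x+w\in NB^+.
\end{equation}
For $0<\delta\le1$, define the norm
$$
\|w\|_{\theta,\delta}=\max\bigl(|w|,\ |\omega_\theta(w)|/\delta\bigr).
$$
It varies slowly, in the sense that
\begin{equation}\label{eq:slow}
\|w\|_{\theta',\delta}\le\bigl(1+O(|\theta-\theta'|/\delta)\bigr)\|w\|_{\theta,\delta}.
\end{equation}
On $W_j$ it depends only on $\theta_{\le j}$, and its unit ball there has volume $\asymp\delta^{\rho(W_j)}$. We use the same notation for the quotient norm on $W_j/W_{j-1}$. The $j$th block of $\omega_\theta$ induces a surjection $\omega^j_\theta:W_j/W_{j-1}\to\R^{d_j}$, and the earlier blocks can be cancelled by a vector of $W_{j-1}$ of comparable length. Thus the quotient norm is $\asymp\max(|w|,|\omega^j_\theta(w)|/\delta)$, and its unit ball has volume $\asymp\delta^{d_j}$.

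Finally, we recall some geometry of numbers \cite{Cassels}. Let $\Gamma$ be a lattice of covolume one in a normed space of dimension at most $n$. Its \emph{last minimum} $\lambda(\Gamma)$ is the least $R$ such that the lattice vectors of norm at most $R$ span the space. The lattice has a fundamental domain of diameter $O(\lambda(\Gamma))$, so a ball of radius at least $\lambda(\Gamma)$ contains at most a constant times its volume in lattice points. Every ball centered at the origin contains at least $2^{-n}$ times its volume in lattice points. For a primitive sublattice $\Gamma'$, we have $\lambda(\Gamma/\Gamma')\le\lambda(\Gamma)\lesssim\lambda(\Gamma')+\lambda(\Gamma/\Gamma')$.

\section{The number of tables}

In this section we prove the counting formula.

\begin{theorem}\label{thm:count}
Let $\M\subseteq\Delta_{n-1}$ be a model and let $\eta>0$. There is a constant $C$ such that, for all sufficiently large $N$, all but at most $\eta N^n$ tables $u$ of size at most $N$ have an estimate with positive coordinates and satisfy
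$$
C^{-1}\prod_{i=1}^h\max\bigl(1,N^{m_i}\eps^{d_i}\bigr)\ \le\ A(u,\eps)\ \le\ C\prod_{i=1}^h\max\bigl(1,N^{m_i}\eps^{d_i}\bigr)
\qquad\text{for all }0<\eps\le1.
$$
Here the pairs $(m_i,d_i)$ are those of the stratum containing $\hat p(u)$.
\end{theorem}

Since the slopes increase, the product equals $\max_jN^{\dim W_j}\eps^{\rho(W_j)}$. This is the maximum in \eqref{eq:intro}, because a linear function on the convex hull is maximized at a vertex.

A continuous function $f$ is \emph{$(C,\alpha)$-good} on a ball if, for every subball $D$ and every $t>0$, the points of $D$ with $|f|<t\sup_D|f|$ have volume at most $Ct^\alpha\vol D$. Maxima of absolute values of such functions are again $(C,\alpha)$-good. All members of a finite-dimensional space of real-analytic functions are good, with common constants, on a small ball around any given point \cite[Lemma~3.1 and Proposition~3.4]{KM}. Our main tool is \cite[Theorem~5.2]{KM}.

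\begin{theorem}[Kleinbock--Margulis]\label{thm:KM}
Let $D\subseteq\R^e$ be a ball, let $\widetilde D$ be the concentric ball of $3^m$ times its radius, and let $g:\widetilde D\to\mathrm{GL}_m(\R)$ be continuous. Let $0<c\le1/m$. Suppose that, for every basis $w_1,\ldots,w_l$ of a primitive sublattice of $\Z^m$, the maximum norm of $g(\theta)w_1\wedge\cdots\wedge g(\theta)w_l$ is $(C,\alpha)$-good on $\widetilde D$ and has supremum at least $c$ on $D$. Then, for $0<\kappa\le c$, the set of $\theta\in D$ for which $g(\theta)\Z^m$ has a nonzero vector of norm less than $\kappa$ has volume at most $C'(\kappa/c)^\alpha\vol D$. The constant $C'$ depends only on $C$, $e$ and $m$.
\end{theorem}

\begin{lemma}\label{lem:short}
Let $F_\theta:\R^m\to\R^k$ be surjective linear maps that depend analytically on $\theta$ near $\theta_0$, and let $s\ge0$. Suppose that, on every real subspace $W\subseteq\R^m$, the generic rank of $F_\theta$ is at least $s\dim W$. Then there are a ball $D$ around $\theta_0$ and constants $C,\alpha>0$ such that, for all $0<\delta\le1$ and $\kappa>0$,
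$$
\vol\bigl\{\theta\in D:\ \max(|w|,|F_\theta w|/\delta)\le\kappa\delta^{-s}\text{ for some }w\in\Z^m\setminus\{0\}\bigr\}\le C\kappa^\alpha .
$$
\end{lemma}

\begin{proof}
Choose $G:\R^m\to\R^{m-k}$ such that $(F_\theta,G)$ is invertible near $\theta_0$, and set $g(\theta)=\delta^s(\delta^{-1}F_\theta,G)$. Then $|g(\theta)w|$ is comparable to $\delta^s\max(|w|,|F_\theta w|/\delta)$. The coordinates of the exterior products in Theorem~\ref{thm:KM} are linear combinations of minors of $(F_\theta,G)$. They are therefore good on a fixed ball, uniformly in $\delta$.

Let $W$ have dimension $l$. At some $\theta\in D$, the restriction of $(F_\theta,G)$ to $W$ has a nonzero $l\times l$ minor with $l'\ge sl$ rows from $F_\theta$. By compactness of the Grassmannian, such a minor can be found with absolute value at least a fixed $c>0$, when computed in an orthonormal basis of $W$. A sublattice of $\Z^m$ has covolume at least one in its span. Passing to $g$ multiplies the minor by $\delta^{sl-l'}\ge1$. So Theorem~\ref{thm:KM} applies, with constants independent of $\delta$. For large $\kappa$ the claim is trivial.
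\end{proof}

By \eqref{eq:semistable}, the lemma applies to $\omega^j_\theta$ on the lattice $\Lambda_j$, with $s=s_j$. For $d_i>0$, define the critical scale
$$
\eps_i=N^{-1/s_i},\qquad\text{so that}\qquad N^{m_i}\eps_i^{d_i}=1.
$$
The next proposition transfers information from real data to tables.

\begin{proposition}\label{prop:span}
Suppose that $d_i>0$, and let $\eta>0$. There is $L\ge1$ such that, for all large $N$, all but at most $\eta N^n$ tables $u\in NB$ satisfy $\lambda(\Gamma_i)\le N$ in the norm $\|\cdot\|_{\theta(u),L\eps_i}$.
\end{proposition}

\begin{proof}
Write $V=W_i$, $\varphi=\theta_{\le i}$ and $\delta=L\eps_i$. Let $\sigma>0$ be small. We will choose $L$ in terms of $\sigma$.

\medskip
\noindent\textit{Real data.}
Apply Lemma~\ref{lem:short} to each $\Lambda_j$ with $j\le i$, using $\varphi$ as the parameter. We obtain $\kappa=\kappa(\sigma)\in(0,1)$ such that, outside a set of $\varphi$ of volume $O(\sigma)$, every nonzero vector of every such $\Lambda_j$ has norm $\gtrsim\kappa\delta^{-s_j}$. By Minkowski's second theorem, the product of the successive minima of $\Lambda_j$ is $\asymp\delta^{-d_j}$. Hence $\lambda(\Lambda_j)\lesssim\kappa^{-n}\delta^{-s_j}$, and
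$$
\lambda(\Gamma_i)\lesssim\kappa^{-n}\delta^{-s_i}=\kappa^{-n}L^{-s_i}N.
$$
Choose $L$ so large that this bound gives $\lambda(\Gamma_i)\le\sigma^2N$. Call $x\in NB$ \emph{good} if $\lambda(\Gamma_i)\le\sigma^2N$ in the norm $\|\cdot\|_{\theta(x),\delta}$.

Let $\nu$ be the measure on $\Z^n+V$ that restricts on each translate of $V$ to Lebesgue measure, normalized so that $\Gamma_i$ has covolume one. The map $\varphi$ is a submersion along these translates, uniformly on $B$, and $O(N^{n-\dim V})$ of them meet $NB$. So the points that are not good have $\nu$-measure $O(\sigma N^n)$. Let $B'$ be the ball obtained by reducing the radius of $B$ by $\sigma$, and let $\mathcal G$ be the set of good points in $NB'$. For large $N$, we have
$$
\nu(\mathcal G)\ge(\vol B-O(\sigma))N^n.
$$

\medskip
\noindent\textit{Tables.}
For $x\in NB$, set $\mathcal C_x=\{w\in V:\|w\|_{\theta(x),\delta}\le\sigma N\}$. If $x\in NB'$ and $u\in x+\mathcal C_x$, then $u\in NB$, and \eqref{eq:move} gives $|\theta(u)-\theta(x)|\lesssim\sigma\delta$. By \eqref{eq:slow}, the norms at $u$ and at $x$ agree up to a factor $1+O(\sigma)$.

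Let $\mathcal U$ be the set of tables that lie in $x+\mathcal C_x$ for some $x\in\mathcal G$. Every table in $\mathcal U$ satisfies the conclusion of the proposition. We bound $\#\mathcal U$ by estimating
$$
J=\sum_{u\in\mathcal U}\ \int_{\mathcal G}\frac{\mathbf 1[u\in x+\mathcal C_x]}{\nu(\mathcal C_x)}\,d\nu(x)
$$
in two ways. Fix $u$. Every $x$ that contributes lies in $u+(1+O(\sigma))\mathcal C_u$ and satisfies $\nu(\mathcal C_x)\ge(1-O(\sigma))\nu(\mathcal C_u)$. Thus $J\le(1+O(\sigma))\#\mathcal U$.

Now fix $x\in\mathcal G\cap(\Z^n+V)$. In the norm at $x$, the lattice $\Gamma_i$ has a fundamental domain of diameter $O(\sigma^2N)$. Its translates by the tables in $x+\mathcal C_x$ cover $x+(1-O(\sigma))\mathcal C_x$. There are thus at least $(1-O(\sigma))\nu(\mathcal C_x)$ such tables, and $J\ge(1-O(\sigma))\nu(\mathcal G)$.

Together, these bounds give $\#\mathcal U\ge(\vol B-O(\sigma))N^n$. The ball $NB$ contains $(\vol B+o(1))N^n$ tables, so it remains to take $\sigma$ small in terms of $\eta$.
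\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
It suffices to consider tables $u\in NB$. Write $\theta=\theta(u)$.

\medskip
\noindent\textit{Lower bound.}
Let $w\in\Gamma_j$ satisfy $\|w\|_{\theta,\eps}\le cN$, where $c>0$ is a small constant. Then $v=u+w$ is a table in $NB^+$ of the same size as $u$, and $|\hat p(v)-\hat p(u)|\le\eps$ by \eqref{eq:move}. The number of such $w$ is $\gtrsim N^{\dim W_j}\eps^{\rho(W_j)}$. Taking the best $j$ proves the lower bound for every $u\in NB$.

\medskip
\noindent\textit{Upper bound.}
If $\eps$ is bounded below, the trivial bound $O(N^{n-1})$ suffices. Let $\eps$ be small, and let $v$ be counted by $A(u,\eps)$. Then $q=\hat p(v)$ has positive coordinates, and $v$ is orthogonal to the space $T_q$ of the stratum containing $q$. By the Verdier condition, every unit vector of $T_{\hat p(u)}$ is within $O(\eps)$ of $T_q$. Hence $|\omega_\theta(v)|\lesssim N\eps$. Since $\omega_\theta(u)=0$, we obtain
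\begin{equation}\label{eq:difference}
v-u\in\Gamma_h,\qquad\|v-u\|_{\theta,\eps}\lesssim N.
\end{equation}
Two such vectors with the same image in $\Lambda_h$ differ by a vector of $\Gamma_{h-1}$ of norm $O(N)$. Repeating this observation gives
$$
A(u,\eps)\le\prod_{i=1}^h\#\{w\in\Lambda_i:\|w\|_{\theta,\eps}\lesssim N\}.
$$
If $d_i=0$, the $i$th factor is $O(N^{m_i})$. For the other indices, discard the exceptional tables of Proposition~\ref{prop:span}, and set $\delta=\max(\eps,L\eps_i)$. Replacing $\eps$ by $\delta$ can only increase the $i$th factor. In the norm $\|\cdot\|_{\theta,\delta}$, we have $\lambda(\Lambda_i)\le N$. The factor is therefore at most a constant times the volume of the ball of radius $N$, which is
$$
\asymp N^{m_i}\delta^{d_i}\le L^{d_i}\max(1,N^{m_i}\eps^{d_i}).
$$
The discarded tables do not depend on $\eps$, which completes the proof.
\end{proof}

\begin{remark}
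The same count holds for literal rounding. Fix $\eps$, and group the tables by their size and by the cube of a grid of side $\eps$ that contains their estimate. The upper bound for the class of $u$ is immediate. For the lower bound, fix a stratum and let $\Pi$ be its product in Theorem~\ref{thm:count}. Each nonexceptional table on this stratum is a bounded number of grid steps from a class with at least $c\Pi$ members of the same size, where $c=c(\eta)>0$. Each such class has boundedly many neighbors. So $O(c'N^n/c)$ nonexceptional tables lie in classes with fewer than $c'\Pi$ members, and we may take $c'$ small.
\end{remark}

\section{The threshold}\label{sec:threshold}

Let $\St$ be a stratum of positive dimension, and put
$$
\mu=\max\{m_i/d_i:\ d_i>0\}.
$$
At precision $N^{-\mu}$, Theorem~\ref{thm:count} typically leaves a bounded number of candidates, apart from the factor $N^{m_1}$ that appears when $d_1=0$. We now ask when only one likelihood function remains.

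Let $p\in\St$ be a point at which $\omega_p$ has rank $\rho(W_j)$ on every $W_j$. The \emph{$i$th leaf} through $p$ is the manifold of nearby points $q\in\St$ with $q^w=p^w$ for all $w\in\Gamma_i$. Let $T^i_p$ be the intersection of the spaces $T_q$ over this leaf. By analyticity, any small open piece of the leaf gives the same intersection. In particular, $T_p^h=T_p$. We call $\St$ \emph{split} if there are an index $i$ with $d_i>0$ and a nonzero real subspace $E\subseteq\R^n$ such that
$$
\dim(E\cap T^i_p)\ge s_i\dim E
$$
for all $p$ in some nonempty open subset of $\St$.

A \emph{rival} of $u$ at precision $\eps$ is a table $v$, counted by $A(u,\eps)$, for which $\ell_v-\ell_u$ is not constant on $\St$. If $d_1>0$, every table $v\ne u$ counted by $A(u,\eps)$ is a rival.

\begin{theorem}\label{thm:threshold}
Let $\St$ be a stratum of positive dimension, and let $\eps=\eps(N)\in(0,1]$. Consider the tables $u$ of size at most $N$ with $\hat p(u)\in\St$.
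\begin{enumerate}
\item[(a)] If $\eps N^\mu\to\infty$, then all but $o(N^n)$ of them have a rival at precision $\eps$.
\item[(b)] If $\eps N^\mu\to0$ and $\St$ is not split, then all but $o(N^n)$ of them have no rival at precision $\eps$.
\end{enumerate}
\end{theorem}

Write $e(t)=\exp(2\pi\sqrt{-1}\,t)$. We need van der Corput's test \cite[Theorems~5.9 and~5.13]{Titchmarsh}. If $j\ge2$ and the smooth real function $f$ satisfies $\lambda\le|f^{(j)}|\le C\lambda$ on an interval of length $M\ge1$, then the sum of $e(f(z))$ over the integers in that interval is at most a constant, depending on $j$ and $C$, times
$$
M\lambda^{1/(2^j-2)}+M^{1-2^{2-j}}\lambda^{-1/(2^j-2)}.
$$

\begin{lemma}\label{lem:sums}
Let $I\subseteq\R^r$ be a closed cube. Let $\Psi$ be a family of real-analytic functions on $I$ that is compact in $C^\infty(I)$ and contains no polynomial. For all $K\ge1$ and $\gamma>0$, there are $Y_0$ and $N_0$ such that
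$$
\Bigl|\sum_{z\in NI\cap\Z^r}e\bigl(\beta\cdot z+Y\psi(z/N)+g(z/N)\bigr)\Bigr|\le\gamma N^r
$$
whenever $N\ge N_0$, $Y_0\le Y\le N^K$, $\psi\in\Psi$, $\beta\in\R^r$, and $g$ is $K$-Lipschitz.
\end{lemma}

\begin{proof}
By compactness, it is enough to treat $\psi$ in a small neighborhood of one $\psi_0\in\Psi$. Since $\psi_0$ is not a polynomial, there is a variable, say the first, for which no derivative $\partial_1^j\psi_0$ vanishes identically. Divide $I$ into small cubes. If they are small enough, then $g$ is nearly constant on each, and outside cubes of small total volume we have $|\partial_1^j\psi|\ge c>0$ for $2\le j\le K+2$. It suffices to bound the sums without $g$ along lines in the first direction inside the remaining cubes.

If $Y\le N^{3/2}$, apply van der Corput's test with $j=2$. It gives a constant times $N^{3/4}+NY^{-1/2}$. Otherwise, choose $j\ge3$ with $N^{j-3/2}<Y\le N^{j-1/2}$. Then $\lambda$ is comparable to $Y/N^j\in(N^{-3/2},N^{-1/2}]$, and the test gives $o(N)$, because $2^{2-j}>\tfrac32/(2^j-2)$. Taking $Y_0$ and $N_0$ large proves the lemma.
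\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The number of tables counted by $A(u,\eps)$ that are not rivals is $O(N^{m_1})$ if $d_1=0$, and is one otherwise. In case (a), the product in Theorem~\ref{thm:count} exceeds this number by a factor that tends to infinity. This proves (a).

The proof of (b) has four steps. We reduce to an event that is rare for real parameters, bound the number of tables near one parameter by a Fourier expansion, estimate the nonzero frequencies, and sum over parameters.

\medskip
\noindent\textit{Reduction to one index.}
The space $(T_p^i)^\perp$ is spanned by the Taylor coefficients, along the leaf, of an analytic frame of $N_q$. Outside a proper analytic subset it has constant dimension and varies analytically. After removing a closed null set from $\Omega$, we may assume that this holds near $\hat p(x_0)$. We again consider the tables $u\in NB$.

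Suppose that $u$ has a rival $v$, and let $i$ be least with $v-u\in W_i$. Then $d_i>0$, and $\eps=o(\eps_i)$. Fix this index, and write
$$
V=W_i,\quad m=\dim V,\quad k=\rho(V),\quad s=s_i,\quad\varphi=\theta_{\le i}.
$$
The space $T_p^i$ depends only on $\varphi$, and we denote it by $T^i_\varphi$. Fix $\eta,\tau\in(0,1)$ and set $\delta=\tau\eps_i$, so that $N=\tau^s\delta^{-s}$. For large $N$, it follows from \eqref{eq:difference} that
\begin{equation}\label{eq:collision}
\Lambda_i\text{ has a nonzero vector }w\text{ with }\|w\|_{\varphi(u),\delta}\lesssim\tau^s\delta^{-s}.
\end{equation}
Take $L$ from Proposition~\ref{prop:span}, and call $u$ \emph{ordinary} if it satisfies the conclusion of that proposition. We will show that at most $O(\tau^{s\alpha}N^n)+o(N^n)$ ordinary tables satisfy \eqref{eq:collision}. Here $\alpha>0$ and the implied constant are independent of $\eta$ and $\tau$. Letting $\eta$ and $\tau$ tend to zero will then prove (b).

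\medskip
\noindent\textit{Tables near one parameter.}
Choose a subspace $Z$ with $\Z^n=\Gamma_i\oplus(Z\cap\Z^n)$, and let $z(x)\in Z$ be the component of $x$ along $Z$. Let $K_\varphi$ be the kernel of $\omega_\theta|_V$. The map $x\mapsto(\varphi(x),z(x))$ is a submersion. It is constant along $x+K_{\varphi(x)}$ near $x_0$, and its fibers have dimension $m-k=\dim K_\varphi$. Restricting it to a transversal through $x_0$ and inverting, we get an analytic section $P(\varphi,z)$ with
$$
x-P(\varphi(x),z(x))\in K_{\varphi(x)}\qquad\text{for $x$ near }x_0.
$$
Let $I\subseteq Z$ be a small cube, in lattice coordinates, that contains $z(B)$.

Fix $\varphi=\varphi(u_0)$ for an ordinary table $u_0$. Let $t(\varphi)$ be the number of tables $u\in NB$ with $|\varphi(u)-\varphi|\le\delta$. For each such table, the vector $w=u-NP(\varphi,z(u)/N)$ lies in $V$ and satisfies $\|w\|_{\varphi,\delta}\lesssim N$.

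Choose a Schwartz function $f\ge0$ on $V$ that is at least one on this ball, has integral $O(N^m\delta^k)$, and has Fourier transform supported on the functionals $a$ with
\begin{equation}\label{eq:dual}
|a(w)|\le\|w\|_{\varphi,\delta}/N\qquad\text{for all }w\in V.
\end{equation}
Such a function is obtained from a fixed one by a linear change of variables. We identify the lattice dual to $\Gamma_i$ with the integer vectors orthogonal to $Z$. Poisson summation on each translate of $V$ gives
\begin{equation}\label{eq:poisson}
t(\varphi)\lesssim N^m\delta^k\sum_a|S(a)|,\qquad S(a)=\sum_{z\in NI\cap\Z^n}e\bigl(Na\cdot P(\varphi,z/N)\bigr),
\end{equation}
where $a$ ranges over the dual lattice vectors satisfying \eqref{eq:dual}.

Since $u_0$ is ordinary, $\Gamma_i$ has $m$ independent vectors with $\|w\|_{\varphi,\delta}\le LN/\tau$. The vector $a$ is determined by its integer values on them, so the sum has at most $(2L/\tau+1)^m$ terms. Trivially, $|S(a)|\lesssim N^{n-m}$. Thus
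\begin{equation}\label{eq:crude}
t(\varphi)\lesssim(2L/\tau+1)^mN^n\delta^k.
\end{equation}

\medskip
\noindent\textit{The nonzero frequencies.}
Call $\varphi$ \emph{resonant} if there is $a'\in\Z^n\setminus\{0\}$ with
$$
|a'|\le R/(\delta N)\qquad\text{and}\qquad\operatorname{dist}(a',T^i_\varphi)\le R/N,
$$
where $R$ is a constant depending on $\eta$ and $\tau$. We claim that, for suitable $R$ and large $N$,
\begin{equation}\label{eq:sharp}
t(\varphi)\lesssim N^n\delta^k\qquad\text{if $\varphi$ is not resonant}.
\end{equation}
By \eqref{eq:poisson}, it suffices to show that $|S(a)|\le\gamma N^{n-m}$ for each $a\neq0$ in the sum, where $\gamma=(2L/\tau+1)^{-m}$.

The data $x$ near $x_0$ with $\varphi(x)=\varphi$ fill open pieces of the spaces $N_q$, as $q$ runs over an open piece of the leaf. Hence $T^i_\varphi$ is the orthogonal complement of the span of $K_\varphi$ and all the vectors $P(\varphi,z)$. For $\beta\in V^\perp$, we have $\beta\cdot P(\varphi,z)=\beta\cdot z$. It follows that $T^i_\varphi\cap V^\perp=0$. Let $E_\varphi$ be the orthogonal complement of $T_\varphi^i\oplus V^\perp$ in $K_\varphi^\perp$.

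Let $b\in K_\varphi^\perp$. Since $\varphi(x)$ is homogeneous of degree zero, the function $z\mapsto b\cdot P(\varphi,z)$ is homogeneous of degree one. If it is a polynomial, it therefore equals $\beta\cdot z$ for some $\beta\in V^\perp$, and then $b-\beta\in T^i_\varphi$. So the functions $b\cdot P(\varphi,\cdot)$, with $b$ a unit vector in $E_\varphi$ and $\varphi$ in a small closed ball, form a compact family that contains no polynomial.

Condition \eqref{eq:dual} gives $|a|\lesssim1/(\delta N)$ and $\operatorname{dist}(a,K_\varphi^\perp)\lesssim1/N$. Write
$$
a=a_0+\beta+b+c,\qquad a_0\in T^i_\varphi,\quad\beta\in V^\perp,\quad b\in E_\varphi,\quad|c|\lesssim1/N.
$$
These subspaces are independent and vary continuously, so $|a_0|+|b|\lesssim1/(\delta N)$. The phase in $S(a)$ is
$$
\beta\cdot z+Nb\cdot P(\varphi,z/N)+Nc\cdot P(\varphi,z/N).
$$
The last term is a function of $z/N$ with bounded Lipschitz constant. Moreover, $N|b|\lesssim1/\delta$, so $N|b|\le N^n$ for large $N$. If $N|b|\ge Y_0$, then Lemma~\ref{lem:sums} gives the required bound.

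If $N|b|<Y_0$, the phase is $\beta\cdot z$ plus a function of $z/N$ with Lipschitz constant $O(Y_0+1)$. Divide $I$ into small cubes and sum geometric series on each. This gives the required bound unless $\beta$ is within $R'/N$ of an integer vector $\beta_0\in V^\perp$, where $R'$ depends on $\gamma$ and $Y_0$. In that case $a'=a-\beta_0$ is nonzero, since $a$ is nonzero on $V$, and $|a'-a_0|\lesssim(R'+Y_0+1)/N$. Thus $\varphi$ is resonant if $R$ is large enough. This proves \eqref{eq:sharp}.

\medskip
\noindent\textit{Summing over parameters.}
Consider the values $\varphi(u)$ at the ordinary tables that satisfy \eqref{eq:collision}, and choose a maximal $\delta$-separated subset of them. The balls of radius $\delta/2$ around the chosen values are disjoint. By \eqref{eq:slow}, condition \eqref{eq:collision} holds throughout these balls with a larger implied constant. Lemma~\ref{lem:short} shows that there are $O(\tau^{s\alpha}\delta^{-k})$ chosen values. By \eqref{eq:sharp}, the nonresonant ones account for $O(\tau^{s\alpha}N^n)$ tables.

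For the resonant values, choose an analytic family of surjections $F_\varphi$ on $\R^n$ with kernel $T^i_\varphi$. Because $\St$ is not split, the generic rank of $F_\varphi$ on each nonzero subspace $E$ is greater than $(1-s)\dim E$. Only finitely many ratios of rank to dimension occur, so this rank is at least $(1-s+s')\dim E$ for a fixed $s'>0$. Within distance $\delta/2$ of a resonant value, we have
$$
\max\bigl(|a'|,|F_\varphi a'|/\delta\bigr)\lesssim R/(\delta N)=R\tau^{-s}\delta^{s'}\cdot\delta^{-(1-s+s')}.
$$
By Lemma~\ref{lem:short}, the volume of this set of parameters tends to zero as $N\to\infty$. So only $o(\delta^{-k})$ chosen values are resonant. By \eqref{eq:crude}, they account for $o(N^n)$ tables. This proves the bound stated in the first step.
\end{proof}

\section{Curves and mixtures}

We now compute the flag and check the nonsplitting condition for three families. Call a stratum \emph{visible} if it contains $\hat p(x)$ for some $x\in\Omega$. The other strata contain the estimates of only $o(N^n)$ tables of size at most $N$.

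\begin{corollary}\label{cor:curves}
Let $\St$ be a visible stratum of dimension one, and let $K\subseteq\R^n$ be the space of all $w$ for which $\ell_w$ is constant on $\St$. Then $\mu=n-1-\dim(K\cap H)$. The conclusion of Theorem~\ref{thm:threshold}(b) holds if and only if $K\subseteq H$.
\end{corollary}

\begin{proof}
We have $\rho(W)=0$ for $W\subseteq K$ and $\rho(W)=1$ otherwise. This gives the value of $\mu$, and the only index with $d_i>0$ is $i=h$. If a subspace $E$ witnesses a splitting, then it contains $T_p$ on an open set, so $K^\perp\subseteq E$ and $\dim E\le\mu$. When $K\subseteq H$, we have $\dim K^\perp=\mu+1$, so $\St$ is not split.

Suppose that $K\not\subseteq H$. By Lemma~\ref{lem:rational} with small $t$, the space $K$ is rational. Choose $c\in K\cap\Z^n$ with $c_+>0$, and a large integer $q$. If all entries of $u\in NB$ are divisible by $qc_+$, then
$$
v=u+\frac1q\Bigl(u-\frac{u_+}{c_+}\,c\Bigr)
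$$
is a table in $NB^+$ of the same size. By \eqref{eq:move}, it has the same estimate as $u$. On $\St$, the function $\ell_v-\ell_u$ differs from $\ell_u/q$ by a constant, so it is nonconstant. Thus a positive proportion of tables have a rival at every precision.
\end{proof}

The cuspidal curve of \cite{Alexandr} is parametrized by
$$
\bigl(\tfrac13-\tfrac12t^2+\tfrac12t^3,\ \tfrac13-\tfrac12t^2-\tfrac12t^3,\ \tfrac13+t^2\bigr).
$$
These polynomials are pairwise coprime, so $K=0$. On the smooth arcs, a typical table has $A(u,\eps)\asymp\max(1,N^2\eps)$ and is disclosed as soon as $\eps N^2\to0$. At the cusp, $A(u,\eps)\asymp N^2$ for typical tables at every precision. On each of the two lines in \cite{Alexandr}, one coordinate is constant. The count there is again $\max(1,N^2\eps)$, but a positive proportion of tables is never disclosed.

\begin{corollary}\label{cor:general}
Let $\St$ be a stratum of dimension $d\ge1$ on which any $d$ monomials with linearly independent exponents are algebraically independent. Then $h=1$, $\mu=(n-1)/d$, and $\St$ is not split.
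\end{corollary}

\begin{proof}
For rational $W$, we have $\rho(W)=\min(d,\dim W)$. Since the flag is rational, this gives $h=1$. Lemma~\ref{lem:rational}, with $V=\R^n$ and $t=d/n$, shows that $\rho(W)\ge(d/n)\dim W$ for all real $W$. For $E\ne0$ and general $p$, it follows that
$$
\dim(E\cap T_p)=d-\rho(E^\perp)\le\frac dn\dim E<s_1\dim E.\qedhere
$$
\end{proof}

For $c\in\R^n$, \emph{tilting by $c$} is the flow on the simplex that sends $p$ to the distribution proportional to $(p_j\exp(tc_j))_j$. Consider a log-linear model with an integer design matrix whose columns are distinct. The closure of the set of mixtures of $r$ of its members is a model. It is invariant under tilting by every vector in the row space, and a general such vector has distinct entries. This family includes latent class models for tables of any format, and mixtures of binomial distributions.

\begin{corollary}\label{cor:mixtures}
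Let $n\ge2$, and suppose that $\M$ is invariant under tilting by a vector with distinct entries. Then no visible stratum is split. In particular, both conclusions of Theorem~\ref{thm:threshold} hold on all strata of positive dimension, including singular and boundary strata.
\end{corollary}

\begin{proof}
Let $c$ be the vector, let $x\in\Omega$, and let $p=\hat p(x)\in\St$. All data in $N_p$ near $x$ have estimate $p$. They are therefore orthogonal to the logarithmic velocity $c-(c\cdot p)\mathbf 1$ of the flow at $p$, and this velocity lies in $T_p$. This holds on an open subset of $\St$, and hence on all of $\St$. So the flow locally preserves $\St$.

If $W\subseteq H$ is not orthogonal to $c$, then this tangent vector is annihilated by $W\cap c^\perp$ but not by $W$. Hence $\rho(W\cap c^\perp)=\rho(W)-1$. Taking $W=H$ gives $s_h=1$. For $i<h$, the space $W_i$ minimizes $\rho-t\dim$ for some $t<1$, so $W_i\subseteq c^\perp$.

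For $i<h$, the $i$th leaf through $p$ thus contains an arc of the flow. The points $q$ of this arc span $\R^n$, because the entries of $c$ are distinct. Since $q\in N_q$, we get $T^i_p=0$. For $i=h$, a splitting would give a nonzero subspace contained in $T_p$ for all $p$ in an open set. It would be orthogonal to all these points, which span $\R^n$. This is impossible.
\end{proof}

\begin{corollary}\label{cor:latent}
Let $\M$ be the model of $k\times l$ probability matrices of nonnegative rank at most $r$, where $2\le r<\min(k,l)$. Consider the tables of size at most $N$ whose estimate lies on a stratum of the top dimension $r(k+l-r)-1$. In the sense of Theorem~\ref{thm:count}, they satisfy
$$
A(u,\eps)\asymp\max(1,N\eps)^{k+l-2}\cdot\max\bigl(1,\ N^{(k-1)(l-1)}\eps^{(r-1)(k+l-r-1)}\bigr).
$$
Let $\mu=(k-1)(l-1)/\bigl((r-1)(k+l-r-1)\bigr)$. All but $o(N^n)$ of these tables satisfy $A(u,\eps)=1$ if $\eps N^\mu\to0$, and $A(u,\eps)>1$ if $\eps N^\mu\to\infty$.
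\end{corollary}

\begin{proof}
The function $\rho$ depends only on the Zariski closure of the stratum, which is the variety of matrices of rank at most $r$ with entry sum one. This variety is preserved by rescaling rows and columns and then normalizing. Let $V$ be the space of matrices with zero row and column sums. As in the previous proof, $s_h=1$ and $W_i\subseteq V$ for $i<h$. Moreover,
$$
\rho(V)=r(k+l-r)-1-(k+l-2)=(r-1)(k+l-r-1)=\dim V-(k-r)(l-r).
$$
Since $\rho(V)<\dim V$, the hull is not a single segment of slope one, so $h\ge2$. The flag is canonical, and hence invariant under permutations of rows and columns. The space $V$ is an irreducible representation of $S_k\times S_l$. Therefore $h=2$ and $W_1=V$. The result now follows from Theorems~\ref{thm:count} and~\ref{thm:threshold} and Corollary~\ref{cor:mixtures}, since $d_1>0$.
\end{proof}

\end{document}
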